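# ASYNCHRONOUS STOCHASTIC APPROXIMATION WITH REGIME SWITCHING: A SHORT PROOF OF THE ODE LIMIT WITHOUT TIME CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the limit theorem of Yin, Yuan, and Wang for asynchronous stochastic approximation with random computation times and Markovian switching. We assume linear growth, uniformly integrable noise and computation times, equicontinuity in the state, and a weak law of large numbers along each agent's update times. When the switching rate $\varepsilon$ and the step-size $\mu$ have a finite limiting ratio, the interpolated iterates are tight and every weak limit solves a switched ordinary differential equation. The whole family converges when that equation has unique solutions. The proof rests on one pathwise inequality and uses no random time change or martingale problem. For an irreducible chain and uniform averaging, the argument also treats rapid switching. Examples show that averaging in real time is not enough and that the uniqueness condition cannot be dropped.

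**Key words.** asynchronous algorithm, regime switching, averaging, renewal reward, weak convergence

**AMS subject classifications.** 60F17, 62L20, 93E25

## 1. Introduction

This paper concerns networks in which each agent updates one coordinate of a common state on its own random clock, while a Markov chain switches the topology. Asynchronous stochastic algorithms were studied in [10]. Random computation times were treated by weak convergence methods in [6]; see also [7, Chapter 12]. Regime switching was analyzed in [11], and for synchronous consensus in [12].

Yin, Yuan, and Wang [13] combined these features. Their main result, [13, Theorem 3.4], identifies the small step-size limit as

$$
\dot x^i(t)=\frac{[\overline M(\alpha(t))x(t)]^i}{\pi^i(x(t),\alpha(t))},\qquad i=1,\dots,r. \tag{1.1}
$$

Here $\alpha(\cdot)$ is a continuous-time Markov chain, $\overline M$ is the mean interaction matrix, and $\pi^i$ is the mean computation time of agent $i$.

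The proof in [13], the closest earlier work, follows the scaling method of [6]. For each agent it builds two auxiliary processes on that agent's iteration scale and proves their tightness. It identifies their limits by martingale averaging and Skorohod representation, and then inverts the resulting random time changes. It also draws on asymptotic expansions of the transition probabilities.

Our proof needs none of these steps. Write $g^i$ for the right side of (1.1). If an update of size $\mu F$ takes $Y$ units of time, its error relative to (1.1) is essentially $\mu(F-g^iY)$. At a frozen state this error averages to zero, by the definition of $g^i$. Moreover, the total variation of the pair (state, regime) is bounded in probability. The pair can therefore be frozen on a bounded number of time intervals, and a law of large numbers applies on each. The one resulting inequality accounts for the noise, the delays, the clocks, and the switching.

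The ingredients are classical. Centering a reward by a multiple of the cycle length comes from renewal theory [9], and limits of the ratio form (1.1) occur in Anisimov's work on switching processes [2]. Freezing the slow variable by step functions goes back to Krasnosel'skii and Krein [5]; see [4, 8] for stochastic versions. Lemma 3.2(i) is a standard argument of the type in [1]. Our contribution is to combine these devices in real time, so that the agents' separate time scales never appear.

Two points in the statement of [13, Theorem 3.4] need care. First, the averaging hypotheses must hold along each agent's update times, which is how the proof in [13] uses them. Second, if $\pi^i$ is merely continuous, the uniqueness asserted in [13, Lemma 3.3] can fail, and so can convergence of the whole family. We prove tightness and identify every limit under continuity alone, and we obtain full convergence under uniqueness. Counterexamples show that neither qualification can be omitted.

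Section 2 states the model and the conditions. Section 3 contains the entire proof of the main theorem. Section 4 treats slow and rapid switching, section 5 gives the counterexamples, and section 6 closes with remarks.

## 2. Formulation

Let $\mathcal M=\{1,\dots,m_0\}\subset\mathbb R$, and write $z=(x,\iota)$ for a point of $\mathbb R^r\times\mathcal M$. Agent $i$ has positive integer-valued computation times $Y^i_k$ and update times

$$
\tau^i_0=0,\qquad \tau^i_{k+1}=\tau^i_k+Y^i_k .
$$

Call $[\tau^i_k,\tau^i_{k+1})$ its $k$th *cycle*. The coordinate $x^i_n$ is constant on each cycle. With $\alpha_n$ the regime at time $n$ and $z_n=(x_n,\alpha_n)$, the algorithm [13, (2.2)] is

$$
x^i_{\tau^i_{k+1}}=x^i_{\tau^i_k}+\mu F^i_k(z_{\tau^i_k}), \tag{2.1}
$$

$$
F^i_k(x,\iota)=\big[M_{\tau^i_k}(\iota)x+W_{\tau^i_k}(\iota)\xi^i_k\big]^i+\widehat W^i_{\tau^i_k}(x,\iota,\zeta^i_k).
$$

Here $\xi^i_k$ and $\zeta^i_k$ are the noises used in that cycle. The initial value $z_0$ is nonrandom and independent of $\mu$. All other random objects may depend on $\mu$, and uniform integrability always refers to both $k$ and $\mu$.

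Call an array $\{d_k\}$ *centered* if it is uniformly integrable and, for every $t>0$,

$$
\mu\sum_{k<t/\mu}d_k\to0\quad\text{in probability as }\mu\to0 .
$$

Linear combinations of centered arrays are centered. Our conditions are as follows.

**(A1)** The process $\alpha_n$ is a Markov chain on $\mathcal M$ with transition matrix $I+\varepsilon Q$, where $Q=(q_{\iota\ell})$ is a generator.

**(A2)** For each $i$ the following hold.

(a) The matrices $M_n(\iota)$ and $W_n(\iota)$ are uniformly bounded, and $|\widehat W^i_n(x,\iota,\zeta)|\le K(1+|x|)$. The arrays $\{\xi^i_k\}$ and $\{Y^i_k\}$ are uniformly integrable.

(b) There are a filtration $\{\mathcal G^i_k\}$ and random functions $p^i_k$ such that $Y^i_k$ is $\mathcal G^i_{k+1}$-measurable and $E[Y^i_k\mid\mathcal G^i_k]=p^i_k(z_{\tau^i_k})$.

(c) The functions $F^i_k$ and $p^i_k$ are continuous. For each compact $C\subset\mathbb R^r\times\mathcal M$, the modulus

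$$
\omega_k(\delta)=\sup_{z,w\in C,\ |z-w|\le\delta}\big(|F^i_k(z)-F^i_k(w)|+|p^i_k(z)-p^i_k(w)|\big)
$$

satisfies $\sup_{k,\mu}E\,\omega_k(\delta)\to0$ as $\delta\to0$.

(d) There are matrices $\overline M(\iota)$, common to all agents, and a continuous function $\pi^i>0$ such that, for each fixed $z=(x,\iota)$, the arrays $\{F^i_k(z)-[\overline M(\iota)x]^i\}$ and $\{p^i_k(z)-\pi^i(z)\}$ are centered.

*Remark 2.1.* (a) Condition (A2)(d) is only a weak law of large numbers. It holds if each of the arrays

$$
M_{\tau^i_k}(\iota)-\overline M(\iota),\qquad W_{\tau^i_k}(\iota)\xi^i_k,\qquad \widehat W^i_{\tau^i_k}(x,\iota,\zeta^i_k),\qquad p^i_k(z)-\pi^i(z)
$$

is centered componentwise. The argument in [13] uses three kinds of averaging hypotheses. Each makes a uniformly integrable array centered.

- *Cesàro averaging.* It suffices that $n^{-1}\sum_{k<n}d_k\to0$ in probability, uniformly in $\mu$.
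- *Conditional averaging.* By Lemma 3.2(i) below, it suffices that $d_k$ be $\mathcal G_{k+1}$-measurable for some filtration and that
$$
\lim_{n\to\infty}\limsup_{\mu\to0}\ \sup_m E\Big|\frac1n\sum_{k=m}^{m+n-1}E[d_k\mid\mathcal G_m]\Big|=0. \tag{2.2}
$$
- *Mixing.* Suppose that $\{d_k\}$ has mean zero and bounded second moments, and is $\phi$-mixing with $\phi(n)\to0$ uniformly in $\mu$. The covariance inequality [3, section 20, Lemma 1] gives $E|E[d_k\mid d_j,\,j<m]|\le2\phi(k-m+1)^{1/2}(Ed_k^2)^{1/2}$, so (2.2) holds.

(b) Parts of condition (A2) of [13] are illegible in the copy available to us. We have therefore matched our conditions to its legible parts, to [13, Remark 2.1], and to the properties used in the proof of [13, Lemma 3.5]. That proof averages along the times $\tau^i_k$, uniformly in the starting index of a block. It also freezes the state by continuity uniformly in $k$, as in (A2)(c).

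(c) The main theorem needs no irreducibility, stationarity, or mixing rate, and no independence between the noises and the chain.

## 3. Asymptotic properties: $\varepsilon=O(\mu)$

Fix $T>0$ and put $N=\lfloor T/\mu\rfloor$. The constants $K$, $K_T$, $K_R$ may change between appearances but never depend on $\mu$ or $\delta$. Define

$$
g^i(x,\iota)=\frac{[\overline M(\iota)x]^i}{\pi^i(x,\iota)},\qquad (x^\mu(t),\alpha^\mu(t))=z_{\lfloor t/\mu\rfloor}.
$$

### 3.1. Basic properties

We begin with the total variations

$$
v_n=\sum_{m<n}|x_{m+1}-x_m|,\qquad V=\sum_{m<N}|z_{m+1}-z_m| .
$$

**Lemma 3.1.** *Under (A1) and (A2)(a), $Ev_N\le K_T$ and $EV\le K_T(1+\varepsilon/\mu)$.*

*Proof.* The cycles of one agent that end by time $n$ have distinct starting times $m<n$ and indices $k<n$. Also, $|F^i_k(x,\iota)|\le K(1+|x|+|\xi^i_k|)$ and $|x_m|\le|x_0|+v_m$. Hence, for $n\le N$,

$$
v_n\le K\mu\sum_{m<n}(1+v_m)+K\mu\sum_{i\le r}\sum_{k<N}|\xi^i_k| .
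$$

Gronwall's inequality gives $v_N\le K_T(1+\mu\sum_i\sum_{k<N}|\xi^i_k|)$, which has bounded mean. The chain jumps with probability at most $K\varepsilon$ at each step, and the bound on $EV$ follows. ∎

**Lemma 3.2.** *Let $\{d_k\}$ be real-valued and uniformly integrable.*

(i) *If $d_k$ is $\mathcal G_{k+1}$-measurable and (2.2) holds, then $\{d_k\}$ is centered, and*

$$
\lim_{n\to\infty}\limsup_{\mu\to0}\ \sup_mE\Big|\frac1n\sum_{k=m}^{m+n-1}d_k\Big|=0. \tag{3.1}
$$

*This applies in particular to martingale differences.*

(ii) *As $\mu\to0$, $\mu\max_{k<N}|d_k|\to0$ in probability. If $\{d_k\}$ is centered, then also $\mu\max_{n\le N}|\sum_{k<n}d_k|\to0$ in probability.*

*Proof.* Given $\eta>0$, choose $A$ and write $d_k=d_k'+d_k''$, where $d_k'=d_kI_{\{|d_k|\le A\}}$ and $E|d_k''|\le\eta$.

(i) Choose $n$ so that the supremum in (2.2) is at most $\eta$ for small $\mu$. Let $D_l$ be the average of $d'_k$ over the block $[m+ln,m+ln+n)$, and let $\overline D_l=E[D_l\mid\mathcal G_{m+ln}]$. Then $E|\overline D_l|\le2\eta$, and the variables $D_l-\overline D_l$ are orthogonal with second moments at most $A^2$.

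The average of $d_k$ over $J$ blocks thus has $L^1$ norm at most $A/\sqrt J+3\eta$. An incomplete last block adds $O(1/J)$. This proves (3.1). Cutting $\{k<t/\mu\}$ into blocks of a large fixed length shows that (3.1) implies centering.

(ii) Put $B=\mu\sum_{k<N}|d_k''|$, so that $EB\le T\eta$. The first claim follows from $\mu\max_{k<N}|d_k|\le\mu A+B$. For the second, take $h>0$ and note that

$$
\mu\max_{n\le N}\Big|\sum_{k<n}d_k\Big|\le\max_{j\le T/h}\Big|\mu\sum_{k<jh/\mu}d_k\Big|+A(h+\mu)+B .
$$

Let $\mu\to0$, then $h\to0$, and then $\eta\to0$. ∎

### 3.2. Convergence

The next lemma says that the iterates nearly follow Euler's scheme for (1.1).

**Lemma 3.3.** *Assume (A1), (A2), and $\varepsilon=O(\mu)$. Let*

$$
e_n=x_n-x_0-\mu\sum_{m<n}g(z_m).
$$

*Then $\max_{n\le N}|e_n|\to0$ in probability as $\mu\to0$.*

*Proof.* Fix an agent $i$ and omit the superscript. For each fixed $w\in\mathbb R^r\times\mathcal M$, set

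$$
d_k(w)=\big[F_k(w)-g(w)p_k(w)\big]-g(w)\big[Y_k-p_k(z_{\tau_k})\big].
$$

The first bracket equals $[F_k(w)-g(w)\pi(w)]-g(w)[p_k(w)-\pi(w)]$, so it is centered by (A2)(d). The second is a uniformly integrable martingale difference by (A2)(a),(b). By Lemma 3.2(i), $\{d_k(w)\}$ is centered.

Fix $R,\delta>0$ and work on the event $\{V\le R\}$. There $z_0,\dots,z_N$ lie in the compact set $C=\{z\in\mathbb R^r\times\mathcal M:|z-z_0|\le R\}$. Let $\Lambda\subset C$ be a fixed finite $\delta$-net, and let $\omega_g$ be the modulus of continuity of $g$ on $C$.

Cut $\{0,\dots,N\}$ into *runs* of consecutive times. A new run starts whenever $z_m$ is farther than $\delta$ from its value at the start of the current run. Each cut uses more than $\delta$ of the variation, so there are at most $L=1+R/\delta$ runs. For each run, choose $w\in\Lambda$ within $2\delta$ of all its values $z_m$.

Now fix $n\le N$ and split $e_n$ into the contributions of the cycles that begin before $n$. All of these have index $k<N$. At most $L$ of them straddle a cut or are unfinished at time $n$. Each such cycle contributes at most $K_R\mu U_k$ in absolute value, where $U_k=Y_k+|\xi_k|$.

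Every other cycle is complete and lies in one run. With $w$ the point chosen for that run, it contributes $\mu$ times

$$
F_k(z_{\tau_k})-\sum_{m=\tau_k}^{\tau_{k+1}-1}g(z_m)=d_k(w)+\theta_k,
$$

where

$$
\theta_k=[F_k(z_{\tau_k})-F_k(w)]-g(w)[p_k(z_{\tau_k})-p_k(w)]-\sum_{m=\tau_k}^{\tau_{k+1}-1}[g(z_m)-g(w)].
$$

Thus $|\theta_k|\le K_R\,\omega_k(2\delta)+Y_k\,\omega_g(2\delta)$. Within a run these cycles have consecutive indices, so their terms $d_k(w)$ add up to a difference of two partial sums. Consequently, on $\{V\le R\}$,

$$
\begin{aligned}
\max_{n\le N}|e_n|\le{}&2L\mu\max_{w\in\Lambda}\max_{n\le N}\Big|\sum_{k<n}d_k(w)\Big|+K_RL\mu\max_{k<N}U_k\\
&+\mu\sum_{k<N}\big[K_R\,\omega_k(2\delta)+Y_k\,\omega_g(2\delta)\big].
\end{aligned} \tag{3.2}
$$

The random runs no longer appear on the right. The first two terms tend to zero in probability by Lemma 3.2(ii). By (A2)(a),(c), the mean of the third tends to zero with $\delta$, uniformly in $\mu$. Finally, $P(V>R)\le K_T/R$ by Lemma 3.1. Let $\mu\to0$, then $\delta\to0$, and then $R\to\infty$. ∎

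We can now prove the main theorem. The case stated in [13] is $\varepsilon=\mu$, so that $c=1$.

**Theorem 3.4.** *Assume (A1), (A2), and $\varepsilon/\mu\to c\in[0,\infty)$.*

(i) *As $\mu\to0$, $(x^\mu(\cdot),\alpha^\mu(\cdot))$ is tight in $D([0,T]:\mathbb R^r\times\mathcal M)$. In every weak limit $(x(\cdot),\alpha(\cdot))$, the process $\alpha(\cdot)$ is a Markov chain with generator $cQ$ started at $\alpha_0$, and $x(\cdot)$ solves (1.1) with $x(0)=x_0$.*

(ii) *Suppose also that, for each $\iota$, the equation $\dot x=g(x,\iota)$ has at most one forward solution from each initial point. This holds, for example, if every $\pi^i(\cdot,\iota)$ is locally Lipschitz. Then the whole family converges weakly to the solution of (1.1).*

*Proof.* (a) *Tightness.* The chain $\alpha_n$ has the same jump chain as $Q$. Its holding time in state $\iota$ is geometric with parameter $\varepsilon q$, where $q=-q_{\iota\iota}$. Using independent standard exponential variables $\mathcal E_j$, we can therefore realize the $j$th holding time of $\alpha^\mu$ as

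$$
\mu\big\lceil\mathcal E_j/|\log(1-\varepsilon q)|\big\rceil\longrightarrow\mathcal E_j/(cq),
$$

where division by zero gives $\infty$. Almost surely, the limiting jump times in $[0,T]$ are finite in number, distinct, and different from $T$. Hence $\alpha^\mu$ converges weakly to the chain generated by $cQ$.

Put $y^\mu(t)=x_0+\int_0^tg(x^\mu(s),\alpha^\mu(s))\,ds$. On $\{V\le R\}$, the function $y^\mu$ is $K_R$-Lipschitz and

$$
\sup_{t\le T}|x^\mu(t)-y^\mu(t)|\le\max_{n\le N}|e_n|+K_R\mu .
$$

By Lemma 3.1 and the Arzelà–Ascoli theorem, $y^\mu$ is tight in $C([0,T]:\mathbb R^r)$. By Lemma 3.3, $x^\mu-y^\mu\to0$ uniformly in probability. Thus $(x^\mu,\alpha^\mu)$ is tight, and the first component of every limit is continuous.

(b) *Characterization of the limit.* The functional

$$
\Phi(x,a)=\int_0^T\Big|x(t)-x_0-\int_0^tg(x(s),a(s))\,ds\Big|\,dt
$$

is continuous, because Skorohod convergence implies bounded convergence almost everywhere. By (a), $\Phi(x^\mu,\alpha^\mu)\to0$ in probability. Every weak limit therefore satisfies $\Phi(x,\alpha)=0$ almost surely. Since $x(\cdot)$ is continuous, this is the integral form of (1.1), and (i) follows.

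Under the hypothesis of (ii), solving (1.1) between the finitely many jumps of $\alpha(\cdot)$ shows that its path determines $x(\cdot)$. All weak limits then have the same law, which proves (ii). ∎

## 4. Slowly and rapidly switching chains

### 4.1. Slow switching

The case $\varepsilon/\mu\to0$ is Theorem 3.4 with $c=0$. The limiting chain stays at $\alpha_0$, and every limit solves $\dot x=g(x,\alpha_0)$. This is the limit equation of [13, Theorem 4.1] for a nonrandom initial regime.

### 4.2. Rapid switching

Here the number of runs grows, so we use the uniform form (3.1) of averaging. By Lemma 3.2(i), it holds under the conditional and mixing hypotheses of Remark 2.1. The limit is that of [13, Theorem 4.3].

**Theorem 4.1.** *Assume (A1) and (A2), with the arrays in (A2)(d) satisfying (3.1). Let $Q$ be irreducible with stationary distribution $\nu$, and let $\varepsilon\to0$ and $\varepsilon/\mu\to\infty$. Then $x^\mu(\cdot)$ is tight, and every weak limit solves*

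$$
\dot x=\bar g(x):=\sum_\iota\nu_\iota\,g(x,\iota),\qquad x(0)=x_0 .
$$

*If this problem has a unique solution, the whole family converges to it.*

*Proof.* Work on $\{v_N\le R,\ V\le R\varepsilon/\mu\}$, which has probability at least $1-K_T/R$ by Lemma 3.1. Repeat the proof of Lemma 3.3 with $C=\{|x-x_0|\le R\}\times\mathcal M$ and $L=1+R\varepsilon/(\mu\delta)$. Note that $\mu L\to0$, and that the arrays $d_k(w)$ satisfy (3.1).

Only the first two terms of (3.2) need new bounds. Any interval of indices consists of blocks $[jl,jl+l)$ and at most $2l$ other indices. Truncating at a level $A$, we may therefore replace those two terms by

$$
\sum_{w\in\Lambda}\Big[\mu\sum_{j<N/l}\Big|\sum_{k=jl}^{jl+l-1}d_k(w)\Big|+2lA\mu L+\mu\sum_{k<N}|d_k(w)|I_{\{|d_k(w)|>A\}}\Big]
+K_R\Big[A\mu L+\mu\sum_{k<N}U_kI_{\{U_k>A\}}\Big].
$$

The mean of this expression tends to zero as $\mu\to0$ and then $l,A\to\infty$. Hence $\max_{n\le N}|e_n|\to0$ in probability again.

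It remains to average the chain. Fix $\iota$ and put $a_m=I_{\{\alpha_m=\iota\}}-\nu_\iota$. By irreducibility, there is an $f:\mathcal M\to\mathbb R$ with $Qf=I_{\{\iota\}}-\nu_\iota$. Then $f(\alpha_n)-f(\alpha_0)-\varepsilon\sum_{m<n}a_m$ is a martingale with variance at most $K\varepsilon n$. So $\mu\sum_{m<t/\mu}a_m$ has $L^2$ norm $O(\sqrt{\mu/\varepsilon})$, and $\{a_m\}$ is centered.

Forming runs from $x_m$ alone gives, on $\{v_N\le R\}$,

$$
\max_{n\le N}\Big|\mu\sum_{m<n}a_m\,g(x_m,\iota)\Big|\le K_R\Big(1+\frac R\delta\Big)\mu\max_{n\le N}\Big|\sum_{m<n}a_m\Big|+T\omega_g(\delta).
$$

By Lemma 3.2(ii), the left side tends to zero in probability. Summing over $\iota$ lets us replace $g(z_m)$ by $\bar g(x_m)$ in $e_n$. The arguments with $y^\mu$ and $\Phi$ in Theorem 3.4, with $v_N$ in place of $V$, finish the proof. ∎

## 5. Illustrative examples

Both examples have two agents and one regime. We use the irreducible generators

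$$
B_\beta=\begin{pmatrix}-1-\beta&1+\beta\\1&-1\end{pmatrix},\qquad|\beta|\le\tfrac12 .
$$

*Example 5.1 (averaging in real time is not enough).* Take no noise, $Y^i_k\equiv2$, and $M_n=(1+\frac12(-1)^n)B_0$. The real-time averages of $M_n$ tend to $B_0$, uniformly in the starting index. But the agents see only even times, so the limit is $\dot x=\frac34B_0x$ rather than $\dot x=\frac12B_0x$.

The same issue affects the noise term. Let $\sigma_k$ be independent fair signs, $\xi^1_k=(\sigma_k,\sigma_{k+1})'$, and $W_n=(-1)^nI$. Put $Y^1_k=2$ if $\sigma_k=\sigma_{k+1}$ and $Y^1_k=1$ otherwise. The noise is bounded, stationary, and 1-dependent, with mean zero. Yet $(-1)^{\tau^1_k}=\sigma_0\sigma_k$, so $[W_{\tau^1_k}\xi^1_k]^1=\sigma_0$ for all $k$. This is a constant drift that does not appear in (1.1).

*Example 5.2 (uniqueness cannot be dropped).* Take $W_n=0$, $\widehat W_n=0$, $T=1$, and $x_0=(-1,1)'$. Write

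$$
s=x^1+x^2,\qquad u=x^2-x^1,\qquad h(s)=\min\{1,\sqrt{\max(s,0)}\}.
$$

Let $Y^2_k\equiv2$. Let $Y^1_k\in\{1,2\}$ have conditional mean $\pi^1(x)=2/(1+h(s))$, evaluated at the start of the cycle. If $M_n=B_{\beta_n}$ and $\beta_n\to\beta$, then (A2) holds with $\overline M=B_\beta$, and (1.1) becomes

$$
\dot s=\tfrac u2\big[(1+\beta)(1+h(s))-1\big],\qquad \dot u=-\tfrac u2\big[(1+\beta)(1+h(s))+1\big],
$$

with $s(0)=0$ and $u(0)=2$. Every solution has $u\ge2e^{-2}$ on $[0,1]$.

If $\beta<0$, then $\dot s<0$ whenever $s=0$, so $s(1)\le0$. If $\beta>0$, then $\dot s\ge e^{-2}(\beta+h(s))$. In that case $s>0$ on $(0,1]$ and $(\sqrt s)'\ge e^{-2}/2$ while $s<1$, so $s(1)\ge\kappa:=e^{-4}/4$.

We construct $\{\beta_n\}$ in stages, starting from $N_1=0$. At stage $j$, keep the values with $n<N_j$, and provisionally set $\beta_n=(-1)^j/(j+1)$ for $n\ge N_j$. By Theorem 3.4(i), there is a $\mu_j<1/j$ such that, with probability at least $1-1/j$,

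$$
s^{\mu_j}(1)<\kappa/3\ \text{ if $j$ is odd},\qquad s^{\mu_j}(1)>2\kappa/3\ \text{ if $j$ is even}.
$$

Choose $N_{j+1}>\max(N_j,1/\mu_j)$, so that later stages do not affect this probability.

The final sequence satisfies $M_n\to B_0$, so (A1) and (A2) hold, but $x^\mu(\cdot)$ does not converge weakly. In particular, (1.1) has more than one solution here, although $\pi^1$ and $\pi^2$ are continuous with values in $[1,2]$.

## 6. Further remarks

The linear form of the mean field played no role. The proofs apply to any recursion (2.1) with $|F^i_k(x,\iota)|\le K(1+|x|+|\xi^i_k|)$, and with any continuous function in place of $[\overline M(\iota)x]^i$ in (A2)(d).

All results above concern bounded time intervals. We make no claim about the long-time consensus statements or the diffusion limits in [13].
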